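# A classification of motif grammars by the attention heads they require

Claude

*Autonomous unpublished manuscript*

## Abstract

ARGMINN explains a prediction on a DNA sequence by reporting the motif instances that its attention heads select, so the number of heads bounds the length of the explanation. We ask how many heads a motif grammar needs at a given depth as the sequence length $\ell$ grows. For every regular grammar of motif order and every depth, the answer is $O(1)$, $(\log\log\ell)^{\Theta(1)}$, $(\log\ell)^{\Theta(1)}$ or $\ell^{\Theta(1)}$, and the case is computable. For first-order grammars, diffuse softmax attention enters the polynomial regime at exactly the same depths. For every $r$, we also give a grammar that needs $(\log\ell)^{1/r+o(1)}$ heads at depth two.

## 1 Introduction

The activity of a regulatory element depends on which binding motifs it contains, how many copies there are, and how they are arranged. A model is most useful to a biologist when it can name the few motif instances behind each prediction.

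ARGMINN (Tseng et al., 2024) was designed for this purpose. Each attention head issues one query against the motif activations, and a sharply attended position is reported as a motif instance. Its authors prove that the architecture can express every first-order rule. However, their construction spends one head on each admissible placement of the motifs, which takes polynomially many heads in $\ell$. With that many heads, a network could report the whole sequence.

We therefore ask: *given a grammar and a number of layers, how many heads are needed?* The obstacle is that other copies of a motif can draw attention away from the copy that matters. We show that the arrangement of these copies determines the answer.

Section 3 fixes the model. In Section 4, we present: **1)** a computable classification of all regular order grammars, at every depth, into four regimes; **2)** a proof that diffuse attention cannot escape the worst regime on first-order grammars; and **3)** grammars whose cost is a fractional power of $\log\ell$.

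## 2 Related Work

The closest work is by Barceló et al. (2025), who introduced multi-head rank to study chain of thought. Their query model is the one we use for sharp attention. They show, for iterated composition and for locating the $k$th one, that no fixed number of heads saves a step. We treat all regular order grammars and determine how fast the head count must grow. Rajaraman et al. (2026) and Viswanathan et al. (2026) count heads in a single softmax layer.

Raymond et al. (1998) and Tesson & Thérien (2005) classified regular languages by communication complexity, finding constant, logarithmic and linear classes for deterministic protocols. With unrestricted interaction, the sublinear aperiodic cases form the monoid class DA. Our classification resolves DA at each fixed number of layers.

Several tools are borrowed. Repeated searches for first and last occurrences are the turtle programs of Schwentick et al. (2001) and the rankers of Weis & Immerman (2009). Lexicographic orders and the iterated Erdős–Szekeres argument come from the theory of scrambling permutations (Spencer, 1971). Our softmax bound combines round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008) with the exchange of partial attention sums (Sanford et al., 2023).

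## 3 ARGMINN Architecture

### 3.1 Module 1: Motif Scanners

Let $\Gamma$ be an alphabet of $k$ motifs. We idealize the scanner output as a *track* of $\ell$ sites, each holding a motif or a blank $\square$. A site $j$ holding $\sigma$ supplies the *token* $(j,\sigma)$.

An *order grammar* is a regular language $R\subseteq\Gamma^*$. A track is positive if erasing its blanks leaves a word of $R$. Such grammars constrain order and copy number, but not spacing.

### 3.2 Module 2: Syntax Builder

Keys depend only on tokens, so a query ranks all possible tokens. A *sharp head* is a total order on tokens, and it returns the highest token present. A *sharp network* has $L$ layers of $H$ heads. The orders in a layer may depend arbitrarily on the answers of earlier layers, and the label may depend arbitrarily on all answers.

This covers every ARGMINN whose predictions survive replacing softmax by argmax. Conversely, all our networks can be built in ARGMINN with one-hot positions, as in the original expressivity proof (Appendix A.1).

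Let $H_L(\ell)$ be the least $H$ for which a sharp network recognizes $R$ on all tracks of length $\ell$. Implicit constants may depend on $R$ and $L$.

We also consider *softmax networks*. Here each head assigns every token a real score and a value in $[-1,1]^v$, again depending arbitrarily on earlier answers, and returns the softmax average. The network is *$t$-bit tolerant* if it stays correct when every answer is perturbed by at most $2^{-t}$ per coordinate.

## 4 Theoretical results

### 4.1 Four regimes of head growth

Let $M$ be the syntactic monoid of $R$, and let $\tau=\max(2,|M|)$. Write $c(I)$ for the set of letters in an interval $I$ of a word. A position is *pivotal* if deleting it changes membership in $R$.

A *guard* for a letter $a$ is either a *single* (one occurrence of $a$) or a *cluster* (an interval with at least $\tau$ occurrences of $a$, and possibly other letters). For intervals $I\subset J$, a *shield* of $I$ in $J$ gives each $a\in c(I)$ one guard on each side of $I$. All guards lie in $J$ and are pairwise disjoint. We grade shields as follows.

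- **Grade 1:** any shield.
- **Grade 2:** every letter has one single and one cluster. Moreover, the guards can be merged into one list that respects the outward order on each side, and the letters can be numbered, so that any cluster listed between the two guards of $a$ belongs to a letter numbered below $a$.
- **Grade 3:** all guards are clusters, and their letters appear in the same outward order on both sides.

Let $d_g$ be the supremum of those $L$ for which some word has intervals
$$J_0\supset J_1\supset\dots\supset J_L=\{p\},$$
where $p$ is pivotal and each $J_i$ has a grade-$g$ shield in $J_{i-1}$. Set $d_g=0$ if there are no pivotal positions. A grade-3 shield yields one of grade 2: shrink the left guards to singles and list the guards in pairs. Hence $d_3\le d_2\le d_1$.

**Theorem 1.** *For every order grammar and every $L\ge1$,*
$$H_L(\ell)=\begin{cases}O(1)&\text{if } d_1<L,\\ (\log\log\ell)^{\Theta(1)}&\text{if } d_2<L\le d_1,\\ (\log\ell)^{\Theta(1)}&\text{if } d_3<L\le d_2,\\ \ell^{\Theta(1)}&\text{if } L\le d_3.\end{cases}$$
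*The numbers $d_g$ are computable. They are all finite if $R$ is definable in two-variable first-order logic $\mathrm{FO}^2[<]$. Otherwise they are all infinite, and $H_L(\ell)=\Theta(\ell)$.*

All proofs are in Appendix A. For the upper bounds, we arrange the sites in a binary tree and let each head prefer left or right at each height. Three families of such preferences give the first three regimes, and an interval can escape a family only behind a shield of the matching grade. For the lower bounds, we show that each shield defeats one layer of arbitrary heads.

### 4.2 Diffuse attention saves no layers

**Theorem 2.** *Let $R$ be first-order definable and let $L\le d_3$. Every $t$-bit tolerant softmax network with $L$ layers that recognizes $R$ satisfies*
$$Hv\,(t+\log\ell)=\Omega\big(\ell^{1/(kL)}\big).$$

Thus, if softmax networks recognize such a grammar with $Hvt=\ell^{o(1)}$, then sharp networks *of the same depth* recognize it with polylogarithmically many heads. The first-order hypothesis is needed, since averaging computes the parity of a motif count.

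### 4.3 Fractional powers of the logarithm

For $r\ge1$ and $m=2r$, take distinct motifs $a_i$, $b$, $\#_j$ and define
$$Q_r=\big(a_1^*\#_1\cdots a_m^*\#_m\big)\; b^*\,a_ma_{m-1}\cdots a_1\,b^*\;\big(\#_{m+1}a_1^*\cdots\#_{2m}a_m^*\big).$$

**Theorem 3.** *The grammar $Q_r$ has $H_2(\ell)=(\log\ell)^{1/r+o(1)}$. If the runs $a_1^*,\dots,a_m^*$ in its last factor are put in reverse order, then $H_2(\ell)=\ell^{\Theta(1)}$.*

### 4.4 Follow-up on concrete rules

All four regimes already occur in one layer.

**Corollary 1.1.**

1. *"At least $q$ copies of $a$" needs $O(1)$ heads if $2L\ge q$, and $(\log\log\ell)^{\Theta(1)}$ otherwise.*
2. *"The first two instances are both $a$", over $\{a,b\}$, needs $(\log\ell)^{\Theta(1)}$ heads in one layer.*
3. *"The distinct motifs $a_1,\dots,a_q$ occur as a subsequence" needs $O(1)$ heads if $2L\ge q$, and $\ell^{\Theta(1)}$ otherwise.*
4. *For $87\le\ell\le2646$, one layer needs exactly six sharp heads to detect three copies of a motif.*

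For comparison, Tseng et al. use four heads per layer on 500 bp inputs.

## 5 Discussion

The number of motifs in a rule says little about its cost. Three copies of one motif and three distinct motifs in order are both three-way interactions, yet in one layer their costs are two exponentials apart. By Theorem 3, even the order of motif runs that never affect the label can change the regime.

We determine the regime in every case, but not the exponent within it. Spacing rules lie outside the classification. Our bounds also concern worst-case expressivity with unrestricted MLPs, and do not describe what training will find.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

Always $H_L(\ell)\le\ell$, by using one head per site. We prove the other upper bounds, then the last three sentences of the theorem, and finally the lower bounds.

**Three families of heads**

Place the sites at the leaves of a complete binary tree of height $h=\Theta(\log\ell)$, with $h$ a power of two. Identify each node with its interval of leaves.

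Take an interval $G$, a letter $a$, and a coloring $\chi:[h]\to\{\leftarrow,\rightarrow\}$. Let $X$ be the set of sites in $G$ holding $a$. The head $(G,a,\chi)$ descends from the root. At height $s$ it takes the child in direction $\chi(s)$ if that child meets $X$, and the other child otherwise. We say that it *calls* the site reached. This site is the maximum of $X$ in a fixed lexicographic order. If $X$ is empty, the answer is ignored.

Put $K=2^{16k\tau}$. We use three families of colorings.

- $\mathcal F_1$ consists of the two constant colorings.
- $\mathcal F_2$ realizes every assignment of colors to at most $K+1$ disjoint *dyadic* subintervals of $[h]$.
- $\mathcal F_3$ does the same for arbitrary subintervals.

Clearly we can take $|\mathcal F_3|=h^{O(1)}$.

We can also take $|\mathcal F_2|=(\log h)^{O(1)}$. Fix $n\le K+1$ lengths in nonincreasing order, and their colors. There are $(\log h)^{O(1)}$ such choices. For each $i\le n$, select each dyadic interval of the $i$th length independently with probability $1/2$. Give each height the color of the least $i$ whose selection covers it, or an arbitrary color if there is none.

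Disjoint targets $E_1,\dots,E_n$ are colored correctly if each $E_i$ is selected at stage $i$ and no interval containing it is selected earlier. These conditions are consistent and involve at most $n^2$ coins. A union bound over at most $h^n$ tuples shows that $O(\log h)$ samples suffice.

**Splitting an interval**

Apply to $G$ all heads $(G,a,\chi)$ with $a\in\Gamma$ and $\chi\in\mathcal F_g$. Let $F$ be the set of calls. If $F$ is empty, then $G$ is blank and we discard it.

Otherwise, group the nodes that meet $F$ by their intersection with $F$. There are fewer than $2|F|$ groups, each a chain from a top node $u$ to a bottom node $w$. The sets $u\setminus w$ partition the leaves outside $F$. Intersect the parts of each $u\setminus w$ to the left and right of $w$ with $G$, and call the resulting intervals *pieces*.

**Lemma 1.** *Every piece $I$ has a grade-$g$ shield in $G$.*

*Proof.* For $g=1$, the first and last occurrence in $G$ of each letter are called, so they lie outside $I$ and serve as guards.

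Let $g\in\{2,3\}$. By symmetry, suppose that $I$ lies to the right of $w$. Let $\eta$ be the height of $u$. Define *blocks* as follows: $Z_\eta=w$, and for $s>\eta$, $Z_s$ is the child of the height-$s$ ancestor of $u$ that does not contain $u$. On each side of $I$, the blocks move outward as $s$ increases.

Fix $a\in c(I)$, with site set $X\subseteq G$. Whenever $Z_s$ meets $X$, let $\varphi_a(s)$ be the direction from $Z_s$ toward $I$. This is a partial coloring of $[h]$.

*Claim: the domain of $\varphi_a$ cannot be covered by $K$ disjoint monochromatic intervals (dyadic ones, if $g=2$).*

Suppose it can, and discard any interval that misses the domain. A head agreeing with the cover reaches $u$. If $w$ misses $X$, that head calls a site of $u\setminus w$, which is impossible. So $\eta$ lies in an interval $E$ colored $\rightarrow$, and all other intervals lie above $\eta$.

Consider the steps on the path from $u$ to $w$. Take the greatest height $s$ at which the off-path child meets $X$ and either is a right child or has $s\notin E$. Such a height exists because $I$ meets $X$. If $s\notin E$, add the interval $\{s\}$, colored toward that child. A head agreeing with these at most $K+1$ intervals follows the path down to height $s$ and leaves it there. It calls a site of $u\setminus w$. This contradiction proves the claim.

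We will use a selection fact. Given at most $k$ families, each of $k$ disjoint intervals, one can choose pairwise disjoint representatives. To do so, repeatedly take the interval that ends first. It meets at most one remaining interval of each other family.

*Grade 3.* By the claim, each $\varphi_a$ has more than $2k\tau$ maximal runs. It therefore has $k$ disjoint intervals, each containing $\tau$ heights of each color. Choose disjoint representatives $W_a$. The blocks with heights in $W_a$ supply a cluster for $a$ on each side, and the outward order on both sides is that of the $W_a$.

*Grade 2.* More than $K$ maximal monochromatic dyadic intervals meet the domain of $\varphi_a$. In the binary tree that they span, some leaf has more than $\log_2K$ branching ancestors. This gives dyadic intervals
$$\Delta_0\subset\Delta_1\subset\dots\subset\Delta_{16k\tau}$$
whose halves all meet the domain. By maximality, $\Delta_0$ contains both colors.

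For $i\ge1$, choose a colored height $e_i$ in the half of $\Delta_i$ that avoids $\Delta_{i-1}$. At least $4k\tau$ of these have the same color and lie on the same side of $\Delta_0$. Keep those, and choose $\theta_a\in\Delta_0$ of the opposite color.

For kept indices $i<i'<i''$, the half containing $e_{i'}$ lies between $e_i$ and $e_{i''}$. Its length is at least $|\Delta_i|>|e_i-\theta_a|$. Taking alternate terms thus gives $2k\tau$ heights whose distances from $\theta_a$ at least double at each step.

Split these into $2k$ consecutive groups of $\tau$, and consider the interval spanned by each group. At least $k$ of these intervals avoid the points $\theta_{a'}$ of all letters $a'$. Choose disjoint representatives $W_a$ among them.

Take a single for $a$ from $Z_{\theta_a}$. Take a cluster from the $\tau$ blocks of its chosen group, which lie on the opposite side. List the guards by height, breaking ties between singles in outward order. By doubling, the diameter of $W_a$ is at least its distance from $\theta_a$. So any $W_{a'}$ between them is shorter than $W_a$. Numbering the letters by the lengths of their intervals gives grade 2. ∎

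**Upper bounds**

Begin with $G=[\ell]$, and in each layer split all current pieces. This uses $O(|\mathcal F_g|^L)$ heads. Accept if the called instances spell a word of $R$.

An instance that is never called lies in $L$ nested pieces. A shield of an interval restricts to a shield of the same grade for any position in it. So if $L>d_g$, Lemma 1 shows that this instance is not pivotal. Blanking it changes no call, because calls are maxima. Repeating the argument removes all uncalled instances without changing the label. The network is therefore correct, which proves the three upper bounds.

To build a head in ARGMINN with one-hot positions, give its query weight $C$ on $a$, distinct weights in $(0,C)$ on $G$ in the desired order, and weight $-C$ on other sites. Scaling the query makes softmax arbitrarily sharp. ARGMINN's MLP sees only the current layer's answers, so we let each layer also reread all earlier answers, at a factor $L$ in heads. The MLP then writes the next queries, or the label, to its own block of memory. This is possible because a ReLU network can take prescribed constant values near finitely many points.

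**Finiteness and computability**

Write $\sim$ for syntactic congruence, and choose $\omega$ so that every $y^\omega$ is idempotent in $M$. The following are equivalent (Thérien & Wilke, 1998; Tesson & Thérien, 2002):

- $R$ is definable in $\mathrm{FO}^2[<]$;
- $M\in\mathrm{DA}$, meaning that $(xy)^\omega x(xy)^\omega\sim(xy)^\omega$ for all words $x,y$;
- for all words $y,z$,
$$c(z)\subseteq c(y)\ \Longrightarrow\ y^\omega zy^\omega\sim y^\omega.\tag{1}$$

*Suppose $M\notin\mathrm{DA}$.* Choose $e=(xy)^\omega$ and $z,z'$ so that $zez'$ and $zexez'$ have different labels. Consider tracks $z\,e\,[\;]\,e\,[\;]\cdots e\,z'$ with $\Omega(\ell)$ boxes, each holding either $e$ or $|e|$ blanks. They all have the label of $zez'$.

Answer the heads one at a time with the highest token still possible, fixing its box if it lies in one. If $LH$ is less than the number of boxes, some box stays unfixed. Fix the others, and fill this one with its prefix $x$ followed by blanks. Every token of this track was possible at every query, and all returned tokens are present. So the answers are unchanged while the label differs. Hence $H_L(\ell)=\Omega(\ell)$ for all $L$, and the upper bounds force $d_3=\infty$.

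*Suppose $M\in\mathrm{DA}$.* Let $p$ lie under $k\tau$ nested shields. Then $\tau+1$ consecutive intervals $J_i$ have the same letter set $C$. So inside the largest of them, $p$ has on each side $\tau$ consecutive factors with letter set $C$.

On either side, two of the $\tau+1$ prefix products of these factors agree in $M$. We may therefore insert idempotent words $e$ on the left and $f$ on the right, both with letter set $C$. Let $Y$ be the factor between them. By (1),
$$eYf\sim eYfef\sim ef,$$
and the same holds with $p$ deleted. So $p$ is not pivotal, and $d_1<k\tau$.

For fixed $L$ and $g$, there are finitely many arrangements of guards. The words with a marked pivotal position under $L$ grade-$g$ shields thus form an effectively regular language. Testing emptiness for $L<k\tau$ computes $d_g$.

**Templates**

For the remaining lower bounds we may assume $M\in\mathrm{DA}$. Let $z$ be a cluster for $a$. Among the $\tau+1$ prefixes ending just before one of the first $\tau$ occurrences of $a$ or at the end of $z$, two agree in $M$. So $z=z'z''$ with $z'y\sim z'$, for some factor $y$ of $z$ containing $a$. By (1),
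$$z\sim z'y^\omega a^ny^\omega z''\qquad\text{for all }n\ge0.$$
We may thus replace each cluster by fixed letters around a *slot* $a^*$, without changing its letter set.

If $L\le d_g$, we obtain a *template*
$$T_L=\text{the pivot letter},\qquad T_{i-1}=U_iT_iV_i.$$
Here $U_i$ and $V_i$ are products of fixed letters and slots. Each contains one guard, a single or a slot, for every $a\in c(T_i)$, arranged as in grade $g$. All expansions of $T_0$ have the same label, and deleting the pivot reverses it.

**The adversary**

After layer $i$, we keep a set of *free* sites and fix all others, so that:

- the fixed instances spell an expansion of $U_1\cdots U_i$ to the left of all free sites, and one of $V_i\cdots V_1$ to their right;
- all answers so far are the same for every filling of the free sites from $c(T_i)\cup\{\square\}$.

If a free site survives all $L$ layers, the network cannot tell whether it holds the pivot, and so it errs.

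Given the invariant for $i-1$, the heads of layer $i$ are determined. For each head, fix as blank the free site with the highest blank token. Renumber the remaining free sites $1,\dots,n$. Each pair of a head and a letter $a$ orders these sites by their tokens $(j,a)$. This gives $\nu=kH$ orders.

It suffices to place expansions of $U_i$ and $V_i$ around a new free set $P$, and blank the rest, so that:

> $(*)$ For every head, every $a\in c(T_i)$ and every $p\in P$, some newly placed $a$ outranks $p$ in the corresponding order.

Every head then returns a fixed token.

**Lower bound for grade 1**

Take all guards to be singles. Applying the Erdős–Szekeres theorem $\nu$ times gives at least $n^{2^{-\nu}}$ sites on which every order is monotone. Write $U_i$ on the first of these and $V_i$ on the last, and keep those in between free. This gives $(*)$.

If $\nu L\le\frac12\log_2\log_2\ell$, a free site survives for large $\ell$. So $L\le d_1$ implies $H_L(\ell)=\Omega(\log\log\ell)$.

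**Lower bound for grade 2**

We will use the following observation three times:
$$E\subseteq[N]\text{ has no difference in }[\alpha,\beta)\ \Longrightarrow\ |E|\le\alpha\lceil N/\beta\rceil.\tag{2}$$
Indeed, any $\beta$ consecutive integers contain at most $\alpha$ elements of $E$.

A *layout* of length $S$ and ratio $\rho$ assigns each guard of $U_i,V_i$ an interval of *scales* in $\{2,\dots,S-1\}$, subject to two conditions.

- On each side, the intervals increase outward, with an unused scale between neighbors.
- For each letter $a$, one guard, its *anchor*, receives a single scale $s_a$. Its other guard is a slot and receives $s_a+[\alpha,\beta)$ or $s_a-[\alpha,\beta)$, for some $\alpha\ge1$ and $\beta\ge\rho\alpha$.

**Lemma 2.** *Suppose there is a layout of length $S$ and ratio $4\nu$. Let $B=8\nu S$ if all anchors are slots, and $B=64S\cdot16^{\nu S}$ otherwise. If $n$ is large and $16B^{2S+2}\le\sqrt n$, then $(*)$ can be achieved with $|P|\ge\sqrt n$.*

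*Proof.* Put $D=\lfloor n/(4B^{2S+1})\rfloor$ and $N=4DB^{2S+1}$. Call the $N/2$ sites in $(N/4,3N/4]$ *central*. For central $p$ and $s\in[2S]$, define the *rings*
$$O_s^\pm(p)=\{p\pm\delta: DB^s\le\delta<DB^{s+1}\}\subseteq[N].$$

*Step 1: choosing candidate sites.* We find a set $P_0$ of at least $D/B$ central sites, within a window of $D$ consecutive sites, such that for all $p\in P_0$, all orders, all $s$ and both signs:

> $(\dagger)$ If no site of $O_s^\pm(p)$ outranks $p$, then a site of $O_s^\mp(p)$ does.

If some anchor is a single, we also require the latter site to be a fixed site $q_s^\mp$, independent of $p$ and of the order.

Suppose all anchors are slots. For a given order and scale, two sites that each outrank both of their rings cannot lie in one another's rings. By (2), there are at most $N/B$ such sites. Removing them for all orders and scales leaves at least $N/4\ge N/B$ central sites. Some window contains at least $D/B$ of these.

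Otherwise, give each central site a *type*, recording for each order, scale and sign whether the ring contains an outranking site. Some type class $T$ has at least $N/(2\cdot16^{\nu S})$ sites. For a given scale and side, (2) shows that at most $4N/B$ sites of $T$ lack a member of $T$ on that side at distance in $[2DB^s,DB^{s+1}/2)$. Removing these for all scales and sides leaves at least $N/(4\cdot16^{\nu S})\ge N/B$ sites.

Choose $P_0$ from these as before. Fix one site of $P_0$, and let $q_s^\pm\in T$ be its neighbors at the stated distances. Then $q_s^\pm\in O_s^\pm(p)$ for every $p\in P_0$. If $p$ outranks all of $O_s^+(p)$, then $q_s^-$, having the same type, outranks all of $O_s^+(q_s^-)$, which contains $p$. The other sign is symmetric.

*Step 2: shifting the layout.* We add a shift $\sigma\in[S]$ to all scales. Fix $p\in P_0$ and an order for a letter $a$. Let $E$ be the set of scales at which the ring on the side opposite to the anchor contains an outranking site.

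Say that $\sigma$ *fails* if $s_a+\sigma\in E$ while the shifted interval of the other guard misses $E$. Two failing shifts cannot differ by an element of $[\alpha,\beta)$, since the anchor scale of one would lie in the interval of the other. By (2), at most $2S\alpha/\beta\le S/(2\nu)$ shifts fail.

For each $p$, at least half the shifts therefore fail in no order. So one shift works for a set $P\subseteq P_0$ of size at least $D/(2B)\ge\sqrt n$.

*Step 3: placing the letters.* For each slot $a^*$, fill with $a$ all rings on its side, at its shifted scales, around every $p\in P$. Put each single at the site $q_s^\pm$ for its side and shifted scale. Rings around different sites of $P$ are offset by less than $D$. Each unused scale therefore leaves at least $D$ untouched sites, enough for the remaining fixed letters.

For each $p\in P$ and each order for $a$, the shift does not fail. Either the non-anchor guard outranks $p$, or $s_a+\sigma\notin E$ and the anchor outranks $p$ by $(\dagger)$. This is $(*)$. ∎

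A grade-2 shield has a layout of ratio $\rho$ and length $O(\rho^k)$. Assign scales along its merged list, leaving one unused scale between neighbors. Give each single one scale, and give the slot of letter number $j$ an interval of length
$$\lambda_j=\rho\Big(3k+\sum_{j'<j}\lambda_{j'}\Big).$$
Only lower-numbered slots separate this slot from its single, so $\alpha\le\lambda_j/\rho$.

Thus $S=O(H^k)$ and $S\log B=O(H^{2k+1})$. If $H^{2k+1}$ is at most a small enough constant times $\log\ell$, Lemma 2 applies in every layer, with $n\ge\ell^{3^{-L}}$. So $L\le d_2$ implies
$$H_L(\ell)=\Omega\big((\log\ell)^{1/(2k+1)}\big).$$

**Lower bound for grade 3**

After scaling its scores, a sharp network is a softmax network with $v=1$ and $t=O(\log\ell)$, whose values encode token names. Since $M\in\mathrm{DA}$, the grammar is first-order definable. Theorem 2, proved next, gives $H_L(\ell)=\ell^{\Omega(1)}$ for $L\le d_3$. ∎

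### A.2 Proof of Theorem 2

**From attention to communication**

Partition the sites among a constant number of parties. For each head, each party broadcasts:

- its highest-scoring token;
- its sum of exponentiated scores divided by the largest term, a number in $[1,\ell]$;
- the softmax average over its own tokens.

Sending the last two items to accuracy $2^{-t-3}$ determines the head's answer to within $2^{-t}$. A tolerant network thus yields a correct protocol with $L$ rounds. In each round, all parties simultaneously broadcast
$$\Lambda=O\big(Hv(t+\log\ell)\big)$$
bits each, and the output is a function of the broadcasts.

The monoid of a first-order language is aperiodic. If it is not in DA, two parties holding the odd and even sites need $\Omega(\ell)$ bits of deterministic communication (Raymond et al., 1998; Tesson & Thérien, 2005), and we are done. Otherwise, take a grade-3 template of depth $L$.

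**The hard distribution**

Let $\varepsilon=1/(4L)$. For $i=L,\dots,0$, we construct a constant number of parties $\pi$, each assigned one letter of $c(T_i)$. We also construct a joint distribution of a uniform bit $\xi$ and sets of *columns* $Y_\pi\subseteq[n_i]$, where $n_i=O(\Lambda^{k(L-i)})$. Party $\pi$ sees $Y_\pi$ and writes its letter in those columns. We maintain that:

- parties sharing a column have the same letter;
- the columns spell an expansion of $T_i$, with the pivot deleted exactly when $\xi=0$;
- no protocol with $L-i$ rounds guesses $\xi$ with probability above $\frac12+(L-i)\varepsilon$.

*Base case.* Use one party and one column, occupied exactly when $\xi=1$.

*Inductive case.* Suppose the construction for $T_i$ has $\kappa$ parties. Let $a_1,\dots,a_m$ be the slot letters of $U_i$ and $V_i$ in their common outward order. Put
$$N=\lceil\kappa\Lambda/\varepsilon^2\rceil,\qquad D_j=2(2N)^{j-1}.$$
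Group the new columns into cells of width $O(n_i)$, wide enough for $n_i$ columns and for any fixed word in $U_i$ or $V_i$.

Choose $x$ uniformly from $\{0,\dots,N-1\}^m$, independently of $(\xi,Y)$. Put $Y$ in cell $p=p_0+\sum_jx_jD_j$, where $p_0=ND_m+1$.

A party $\pi$ with letter $a_j$ receives sets $Z_\pi^0,\dots,Z_\pi^{N-1}$, with $Z_\pi^s$ in cell $p+(s-x_j)D_j$. Here $Z_\pi^{x_j}=Y_\pi$. All other sets, for all parties, are fresh independent samples from the marginal laws of the $Y_\pi$.

The extra copies of $a_j$ lie at cell distances between $D_j$ and $(N-1)D_j$ from $p$, so they fill the slots in the correct order. Place the fixed words of $U_i,V_i$ at cell distances $1,ND_1,\dots,ND_m$, and give them to new parties, one per letter. The first two properties hold, and $n_{i-1}=O(N^kn_i)$.

Let $\mathbf m=(\mathbf m_\pi)$ be the first-round messages of a protocol. For an old party with letter $a_j$, its input is determined by $Z_\pi$ and the coordinates of $x$ other than $x_j$. Moreover, $Z_\pi$ is an i.i.d. tuple independent of $x$. Therefore
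$$I(Y_\pi;\mathbf m_\pi\mid x)=\frac1N\sum_sI(Z_\pi^s;\mathbf m_\pi\mid x_{-j})\le\frac\Lambda N.$$
The new parties' messages are functions of $x$. Given $(x,\xi,Y)$, the old parties' messages are independent, and the law of each depends only on $(x,Y_\pi)$. Subadditivity of entropy gives
$$I(\xi,Y;\mathbf m\mid x)\le\kappa\Lambda/N\le\varepsilon^2.$$
By Pinsker's inequality, conditioning on $(x,\mathbf m)$ changes the law of $(\xi,Y)$ by at most $\varepsilon$ in expected total variation.

Now fix $(x,\mathbf m)$. Given $Y_\pi$, each old party privately samples its other sets conditional on $(x,Y_\pi,\mathbf m_\pi)$, arbitrarily if this event has probability zero. By conditional independence, this reproduces the correct joint conditional law. The parties then run the remaining rounds, simulating the new parties from $x$.

On average over $(x,\mathbf m)$, this protocol for $T_i$ loses at most $\varepsilon$ in success probability. Fixing the best $(x,\mathbf m)$ and the best coins proves the third property.

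**Conclusion**

Expand each column of the distribution for $T_0$ into one site per party, and pad with blanks. If these $O(\Lambda^{kL})$ sites fit into a track, a correct network would determine $\xi$ with probability $1>3/4$. Hence $\ell=O(\Lambda^{kL})$. ∎

### A.3 Proof of Theorem 3

**Lower bounds**

Use the template with pivot $T_2=b$ and
$$T_1=b^*a_m\,T_2\,a_{m-1}\cdots a_1b^*,$$
$$T_0=a_1^*\#_1\cdots a_m^*\#_m\,b^*\;T_1\;b^*\,\#_{m+1}a_1^*\cdots\#_{2m}a_m^*.$$
Every expansion lies outside $Q_r$ and enters it when the pivot is deleted. With the right-hand runs reversed, both shields have grade 3, so the second claim follows from Theorem 1.

For $Q_r$ itself, we lay out the outer shield with ratio $\rho=4\nu$. Put $s_0=\rho+1$.

- On the right, make $b,a_1,\dots,a_r$ anchors at scales $s_0,s_0+2,\dots,s_0+2r$.
- On the left, give $b$ the interval $s_0-[1,\rho)$. Make $a_m,\dots,a_{r+1}$ anchors at $s_0+2,\dots,s_0+2r$.
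- Each side has $r$ slots left. Start each two scales above the end of its predecessor, and give it length $\rho$ times the distance from $s_0$ to its start.

This layout has length $S=O(H^r)$, and its restriction to $b$ serves for the inner shield. All anchors are slots, so $S\log B=O(H^r\log(2H))$. Lemma 2 gives
$$H_2(\ell)=\Omega\big((\log\ell/\log\log\ell)^{1/r}\big).$$

**Upper bound**

Call a word *well formed* if it has the form of $Q_r$, except that $b$ may occur anywhere between $\#_m$ and $\#_{m+1}$. Layer 1 calls the first and last occurrence of every letter. Layer 2 does the same within each interval cut out by the markers $\#_j$. Together they decide well-formedness and locate the sites $p_m<\dots<p_1$ of the central letters $a_m,\dots,a_1$.

Layer 2 also calls the nearest $b$ on each side of every first-layer call. If layer 1 called some $p_i$, this decides whether a $b$ lies between $p_m$ and $p_1$, and hence decides membership. It remains to ensure such a call on every well-formed word. If some run $a_i^*$ is empty, then $p_i$ is already called, so assume none is.

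Let $A_i$ be the set of heights of the lowest common ancestors of $p_i$ with the copies of $a_i$ to its left. Define $C_i$ likewise on the right. These sets are nonempty and disjoint. Any coloring that is $\rightarrow$ on $A_i$ and $\leftarrow$ on $C_i$ calls $p_i$. The intervals joining the relevant sites are nested, so
$$\max A_{i+1}\le\min A_i,\qquad \max C_i\le\min C_{i+1}.$$
If $\min A_r>\max C_r$, then $A_i$ lies wholly above $C_i$ for all $i\le r$. Otherwise, $A_i$ lies wholly below $C_i$ for all $i>r$.

In either case we have $r$ separated pairs. For each, let the *gap* $\gamma\ge1$ be the distance between its two sets, and let the *span* $\delta\le h$ be the diameter of their union. Ordered from the outermost pair inward, each span is at most the preceding gap. The product of the ratios $\delta/\gamma$ is thus at most $h$, so some pair has $\delta\le h^{1/r}\gamma$.

Let $N=\lceil2h^{1/r}\rceil$, and choose $j$ with $2^j\le\gamma<2^{j+1}$. Some multiple $\theta$ of $2^j$ lies above the lower set and at or below the upper set. The two sets then lie in $[\theta-N2^j,\theta)$ and $[\theta,\theta+N2^j)$.

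A suitable coloring is therefore found among those that alternate every $N2^j$ heights, with offset a multiple of $2^j$. There are $2N$ of these for each of $O(\log h)$ values of $j$. Using all of them in layer 1 gives
$$H_2(\ell)=O\big((\log\ell)^{1/r}\log\log\ell\big).\qquad∎$$

### A.4 Proof of Corollary 1.1

**Part 1.** The pivotal positions are the copies of $a$ in words with exactly $q$ of them. Each shield uses two further copies, and $a^q$ attains this bound, so $d_1=\lfloor(q-1)/2\rfloor$. Since $\tau=q+1$, these words have no cluster for $a$, and $d_2=0$.

**Part 2.** The second position of $aaba^\tau$ is pivotal and has a grade-2 shield. Only the first two positions of a word can be pivotal, and neither has a cluster to its left. So $d_2\ge1$ and $d_3=0$.

**Part 3.** If $2L\ge q$, match the subsequence greedily from both ends and compare the two final sites.

If $q\ge2L+1$, put $W_L=a_{L+1}$. For $i=L,\dots,1$, define
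$$Z_i=a_{i+1}^\tau\cdots a_{2L+1-i}^\tau,\qquad W_{i-1}=Z_i\,a_i\,W_i\,a_{2L+2-i}\,Z_i^{\mathrm{rev}}.$$
Each $W_i$ has a grade-3 shield in $W_{i-1}$. The letters $a_i$ and $a_{2L+2-i}$ occur only once in $W_{i-1}$, so any match must pass through $W_i$. The central letter of $W_0$ is thus pivotal in $W_0a_{2L+2}\cdots a_q$, and $d_3\ge L$.

**Part 4.** Let $\dim K_n$ be the least number of orders on $[n]$ such that, for all distinct $x,y,z$, some order ranks $z$ above both $x$ and $y$. Hoşten & Morris (1999) determine this number. It equals $6$ exactly when $82\le n\le2646$.

Use such orders on $[\ell]$ as heads for $a$. If three copies are present, the calls cannot all lie in a set of two sites. So $H_1(\ell)\le\dim K_\ell$.

Conversely, given $H$ heads, keep blank the site of each head's highest blank token. For distinct $x,y,z$ among the other sites, some head must distinguish copies at $\{x,y\}$ from copies at $\{x,y,z\}$. That head ranks $z$ above $x$ and $y$. Hence $H\ge\dim K_{\ell-H}$, which rules out $H\le5$ when $\ell\ge87$. ∎
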